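# The Recovery Threshold of Multi-Layered Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-layered optimal transport (MLOT) moves mass between two known distributions through layers whose distributions are unknown. It has been used to decide which candidates in a retrieval or matching task are inliers. We determine when this is possible in a planted model: $n$ disjoint paths are hidden in $K$ layers, the intermediate layers contain outliers, and each pair of points in adjacent layers gives an independent noisy observation.

For fixed $K$, subexponential widths and arbitrary observation laws with a likelihood ratio, we give a necessary and sufficient condition for recovering all but $o(n)$ edges. The condition bounds the spectral radius of an explicit $(K-1)\times(K-1)$ matrix. Entropic MLOT with unit capacities, truncated log-likelihood costs and small regularization succeeds whenever any estimator does.

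With one augmented view and $m$ outliers, the boundary is the hyperbola $(\Lambda_1-n)(\Lambda_2-n)=nm$, where $\Lambda_k$ measures the quality of view $k$. For two layers without outliers, our condition extends the planted matching threshold of Ding, Wu, Xu and Yang to arbitrary sequences of laws. For unbounded depth, a common law and $m\asymp n$ outliers in each intermediate layer, the threshold is $(\sqrt n+\sqrt m)^2$.

## 1 Introduction

Two-layer optimal transport needs both marginals. In retrieval and partial matching one of them is missing, since it is not known which candidates have a partner. The MLOT framework [1] therefore places the candidates in an intermediate layer, between the queries and an augmented copy of the queries, and computes their distribution together with the couplings. Experiments in [1] show that this improves on softmax and on two-layer Sinkhorn.

The existing theory concerns how to solve this program. It does not say when the solution is correct. The benefit of the third layer also needs an explanation, because the program never uses the pairing between a query and its augmentation. It uses only the fact that both views select the same candidates.

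We ask how informative the scores must be for the hidden distributions and couplings to be recoverable, and whether any method needs less than MLOT. We answer both questions in the layered version of the planted matching model, where observations on different pairs are independent. **Our contributions are as follows.**

1) We find the exact condition for almost exact recovery at any fixed depth (Theorem 1). The widths may grow at different subexponential rates, and the laws may depend arbitrarily on $n$ and on the level. With a common law and at least linearly many outliers, the same condition governs recovery of the intermediate distributions alone (Theorem 3).

2) We show that entropic MLOT with unit capacities, truncated costs and small regularization attains this limit, including at the boundary. Under an integrability condition, truncation is unnecessary (Theorem 2).

3) We quantify the value of augmentation (Proposition 4). With $m\gg n$ outliers, one view needs quality much larger than $m$. Two unpaired views with independent noise need only $(1+o(1))\sqrt{nm}$ each, and the uncapacitated three-layer program of [1] attains this with the same costs.

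4) We find the threshold when the depth tends to infinity, for a common law and equal intermediate widths proportional to $n$ (Theorem 5).

## 2 Preliminaries and Related Work

**Entropic Multi-Layered Optimal Transport.** Let $V_1,\dots,V_K$ be finite layers with $|V_1|=|V_K|=n$, and let $H(\mathbf P)=-\langle \mathbf P,\log \mathbf P-1\rangle$. Scaled to total mass $n$, the program of [1] with unit capacities is

$$
\begin{aligned}
\min_{\mathbf P_k\ge0,\ \mathbf a_k}\ &\sum_{k=1}^{K-1}\big(\langle \mathbf C_k,\mathbf P_k\rangle-\varepsilon H(\mathbf P_k)\big)-\tau\sum_{k=2}^{K-1}H(\mathbf a_k)\\
\text{s.t. }\ &\mathbf P_k\mathbf 1=\mathbf a_k,\quad \mathbf P_k^\top\mathbf 1=\mathbf a_{k+1},\quad \mathbf a_1=\mathbf a_K=\mathbf 1,\quad \mathbf a_k\le \mathbf 1 .
\end{aligned}\tag{1}
$$

Here $\varepsilon,\tau\ge0$, and an infinite cost forbids an edge. For $\varepsilon=\tau=0$ this is a minimum-cost flow, as used in multi-object tracking [2]. Sinkhorn-type solvers for uncapacitated layered and graph transport are analyzed in [1, 3, 4].

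**Planted Matching.** This model [5] hides a perfect matching in $K_{n,n}$. Planted edges carry observations with law $\mu$, and the others carry observations with law $\nu$. Let $B=\int\sqrt{d\mu\,d\nu}$.

Following [6, 7], Ding, Wu, Xu and Yang [8] proved that $\sqrt n\,B\le1+o(1)$ suffices for almost exact recovery. They proved necessity in two regimes: fixed weight laws on a sparse graph, and a dense model with a rescaled null density. Their Remark 1 points out that the condition is not necessary in general, with Gaussian weights as a counterexample. Theorem 1 gives one condition for all these cases. From [8] we take the comparison of posterior mass near and far from the truth, and the use of a falling factorial at criticality.

**Outliers and Multiple Views.** The closest result with an unknown support is due to Gaudio, Sandon, Xu and Yang [9]. They plant cycles on a fraction $\delta$ of the vertices of an unweighted sparse graph, and find the critical degree $(\sqrt{2\delta}+\sqrt{1-\delta})^{-2}$. We follow their decomposition into planted and unplanted segments, and the constant in Theorem 5 is a directed analogue of theirs. Our model adds weights, layers and widths of different orders.

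Feature matching with outliers is studied in [10]. Recent work on multi-view matching [11, 12] finds thresholds on the logarithmic scale when all views contain the same objects.

**Long Paths in Random Graphs.** Our lower bound uses depth-first search in the manner of [13, 14]. The lower bounds in [8, 9] construct exponentially many competing solutions. We first give the observer randomized side information, after which a single improving path suffices. We close that path by a change of measure.

## 3 Recovery in Multi-Layered Optimal Transport

### 3.1 The Planted Model

**Formulation.** Let $|V_k|=n+m_k$ with $m_1=m_K=0$, and let $N=\max_k|V_k|$. The edges of *level* $k$ are the pairs in $V_k\times V_{k+1}$. A *routing* is a union of $n$ vertex-disjoint directed paths from $V_1$ to $V_K$, identified with its edge indicator vector. Routings are the integer feasible points of (1).

A routing $X^*$ is drawn uniformly. Its paths are *tracks*, its vertices are *inliers*, and the other vertices are *outliers*. Write $\mathbf a_k^*$ for the indicator of the inliers in $V_k$.

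Given $X^*$, we observe independent variables $Y_e$. At level $k$ the law of $Y_e$ is $\mu_k$ if $e\in X^*$ and $\nu_k$ otherwise. We assume $\mu_k\ll\nu_k$ and write $\ell_e=(d\mu_k/d\nu_k)(Y_e)$.

The widths and laws may depend on $n$. Throughout, $\log N=o(n)$, and $K\ge2$ is fixed except in Section 3.5. An estimator $\hat X$, possibly fractional, achieves *almost exact recovery* if $\mathbb E\|\hat X-X^*\|_1=o(n)$.

**Resolving power.** For $T>1$, let $\Lambda_k(T)$ be the unique $\lambda>0$ such that

$$\mathbb E_{\mu_k}\min\big(\sqrt{\lambda/\ell},\,T\big)=1,\tag{2}$$

and let $\Lambda(T)=(\Lambda_k(T))_{k<K}$. For example, if every true pair is flagged and a false pair is flagged with probability $p$, then $\Lambda_k(T)=1/p$. Without the truncation, (2) gives $B_k^{-2}$, where $B_k=\int\sqrt{d\mu_k\,d\nu_k}$.

**Transfer matrix.** For a nonnegative array $h=(h_{ij})_{1\le i<j\le K}$, define

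$$G[h]_{ii'}=\sum_{j>\max(i,i')}h_{ij}\qquad(1\le i,i'<K),$$

and let $\rho[h]$ be the spectral radius of $G[h]$. For a positive vector $\lambda=(\lambda_k)_{k<K}$, put

$$g_{ij}(\lambda)=\frac{n\prod_{i<k<j}m_k}{\prod_{i\le k<j}\lambda_k},\qquad \rho(\lambda)=\rho[g(\lambda)].\tag{3}$$

In the flagged example, $g_{ij}$ is approximately the expected number of flagged paths from a given inlier of $V_i$, through outliers, to other tracks at $V_j$.

### 3.2 The Threshold

**Theorem 1 (Recovery threshold).** *Almost exact recovery is possible if and only if*

$$\limsup_{n\to\infty}\rho\big(\Lambda(T)\big)\le1\quad\text{for every fixed }T>1.\tag{C}$$

*More precisely, if $\rho(\Lambda(T))\ge1+c$ along a subsequence, for fixed $T>1$ and $c>0$, then every estimator has expected error $\Omega(n)$ along that subsequence.*

Sufficiency follows from Theorem 2 below. Necessity is proved in Appendix C.

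Suppose all levels have a common pair of laws $(\mu,\nu)$. Define $\Lambda_*$ by $\rho(\Lambda_*,\dots,\Lambda_*)=1$. This number depends only on the widths. By Appendix A, (C) is then equivalent to

$$\limsup_{n\to\infty}\ \mathbb E_\mu\min\big(\sqrt{\Lambda_*/\ell},\,T\big)\le1\quad\text{for every }T>1.\tag{4}$$

We have $\Lambda_*=n$ for $K=2$ and $\Lambda_*=n+\sqrt{nm_2}$ for $K=3$. In general,

$$1\le\frac{\Lambda_*}{\max_{i<j}\big(n\prod_{i<k<j}m_k\big)^{1/(j-i)}}\le K^2.\tag{5}$$

### 3.3 Optimality of Entropic MLOT

**Theorem 2 (MLOT attains the threshold).** *Assume (C). Let $\hat{\mathbf P}$ solve (1) with $(\varepsilon+\tau)\log N\to0$. Then $\mathbb E\|\hat{\mathbf P}-X^*\|_1=o(n)$ for each of the following costs.*

*(a) Truncated costs. Take any $T=T_n\to\infty$ with $\limsup\rho(\Lambda(T_n))\le1$. Such a sequence exists by (C). At level $k$, put $w_e=\ell_e/\Lambda_k(T)$ and*

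$$C_e=\begin{cases}-\log\min(w_e,T^2),& w_e\ge T^{-2},\\ 4K\log T,&w_e<T^{-2}.\end{cases}$$

*(b) The costs $C_e=-\log\ell_e$, provided there is a sequence of vectors $\lambda$ with three properties: $\limsup\rho(\lambda)\le1$; $\liminf\Lambda_k(T)/\lambda_k\ge1$ for all $k$ and $T$; and the variables $\log_+(\lambda_k/\ell)$ are uniformly integrable under $\mu_k$.*

The proof is in Appendix B. It applies to every feasible point whose transport cost is within $o(n)$ of the minimum, so approximate solvers suffice. The hypothesis of (b) holds with $\lambda_k=B_k^{-2}$ whenever this choice satisfies $\limsup\rho(\lambda)\le1$.

Recovering the couplings also recovers their marginals. Under the following assumptions, the marginals are no easier to recover.

**Theorem 3 (Intermediate distributions).** *Suppose all levels have the same pair of laws, and $\max_km_k\ge c_0n$ for a constant $c_0>0$. Then estimators with $\sum_k\mathbb E\|\hat{\mathbf a}_k-\mathbf a_k^*\|_1=o(n)$ exist if and only if (4) holds.*

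The proof is in Appendix C.

### 3.4 Application to Data Augmentation

Let $K=3$, with queries in $V_1$, candidates in $V_2$ and augmented queries in $V_3$. Write $m=m_2$.

**Proposition 4 (The value of an unpaired view).**

*(a) $\rho(\lambda_1,\lambda_2)\le1$ if and only if $\lambda_1,\lambda_2\ge n$ and $(\lambda_1-n)(\lambda_2-n)\ge nm$.*

*(b) Theorem 2 remains true without the constraint $\mathbf a_2\le\mathbf 1$, provided $\rho$ is computed with $n+m$ in place of $m$. In particular, if $m/n\to\infty$, the uncapacitated program with truncated costs succeeds whenever any estimator does.*

*(c) Suppose the third layer is removed and $m\ge c_0n$ for a constant $c_0>0$. Then almost exact recovery of the first level is possible if and only if $\ell/m\to\infty$ in $\mu_1$-probability.*

The proof is in Appendix D. Part (a) says that the excess qualities $\lambda_k/n-1$ of the two views multiply, and that their product must reach the outlier ratio $m/n$.

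### 3.5 Unbounded Depth

**Theorem 5 (Deep networks).** *Let $K=K_n\to\infty$. Suppose all levels have the same pair of laws, with resolving power $\Lambda(T)$. Suppose $m_k=m$ for $1<k<K$, where $m/n\to\alpha\in(0,\infty)$, and put $\lambda=(\sqrt n+\sqrt m)^2$. An estimator with $\mathbb E\|\hat X-X^*\|_1=o(Kn)$ exists if and only if*

$$\liminf_{n\to\infty}\Lambda(T)/\lambda\ge1\quad\text{for every }T>1.$$

*In that case (1) gives such an estimator when $C_e=-\log\max(\ell_e/\lambda,T_n^{-2})$, $T_n\to\infty$ slowly enough, and $(\varepsilon+\tau)\log N\to0$.*

The proof is in Appendix E.

## 4 Examples

**Sparse scores.** Let $K=3$ and $m/n\to\alpha\in(0,\infty)$. Flag every true pair, and flag each false pair at level $k$ with probability $d_k/n$, for constants $d_k>0$. Almost exact recovery is possible exactly when

$$d_1,d_2\le1\quad\text{and}\quad\alpha d_1d_2\le(1-d_1)(1-d_2).$$

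With the first view alone, it is impossible for every $d_1>0$.

**Rarely missed pairs.** Let $K=2$, $\nu=\mathrm{Bern}(d/n)$ and $\mu=\mathrm{Bern}(1-\gamma_n)$, where $\gamma_n\to0$ and $n\gamma_n\to\infty$. Then $\sqrt n\,B\to\infty$, so the sufficient condition of [8] fails for every $d$. By (4), recovery is possible exactly when $d\le1$.

**Gaussian scores.** Let $\mu=\mathcal N(b,1)$ and $\nu=\mathcal N(0,1)$ at all levels, with $b=b_n>0$. Under $\mu$, $\log\ell$ is normal with mean $b^2/2$ and variance $b^2$.

If $b-\sqrt{2\log\Lambda_*}\to+\infty$, then $\ell/\Lambda_*\to\infty$ in probability and (4) holds. Otherwise, along a subsequence, $\ell/\Lambda_*=o(1)$ with probability bounded away from zero, and (4) fails for large $T$.

For $m\ge n$, retrieval with an augmented view is therefore possible exactly when $b-\sqrt{\log(nm)}\to\infty$. Without it, the condition is $b-\sqrt{2\log m}\to\infty$.

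## 5 Conclusion and Limitations

In the planted model of fixed depth, one spectral condition decides whether a layered matching can be recovered almost exactly, and capacitated MLOT with suitable costs attains it.

The model assumes independent observations, whereas similarities computed from learned embeddings are dependent. Like the program in [1], it ignores the pairing between the two views. The optimal costs use the likelihood ratios. We do not determine the size of the error below the threshold, or the exact threshold of the uncapacitated program when $m=O(n)$.

## A Properties of the Transfer Matrix

### A.1 Elementary Facts

The spectral radius of a nonnegative matrix is monotone in the entries and is at least each diagonal entry. Hence

$$g_{ij}(\lambda)\le\rho(\lambda),\qquad \theta^{-K}\rho(\lambda)\le\rho(\theta\lambda)\le\theta^{-1}\rho(\lambda)\quad(\theta\ge1).\tag{6}$$

Together with $\rho(\lambda)\le K^2\max g_{ij}(\lambda)$, this gives (5).

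The eigenvalues of $G[g(\lambda)]$ are real. Indeed, if all intermediate $m_k$ are positive, then $g_{ij}$ is a positive function of $i$ times a positive function of $j$. So $G[g]$ is a positive diagonal matrix times a symmetric matrix. The general case follows by continuity.

Write $\phi_k(\lambda,T)$ for the left side of (2). For $\theta\ge1$,

$$\phi_k(\theta\Lambda_k(T),T)\le\sqrt\theta=\phi_k(\theta\Lambda_k(T),\sqrt\theta\,T).\tag{7}$$

Thus $\liminf\Lambda_k(T)/\lambda_k\ge1$ for all $T$ if and only if $\limsup\phi_k(\lambda_k,T)\le1$ for all $T$. With (6), this proves the equivalence of (C) and (4).

Finally, if $w=\ell/\lambda_k$ and $f\ge0$, then

$$\mathbb E_{\nu_k}[w^{1/2}f]=\lambda_k^{-1}\,\mathbb E_{\mu_k}[w^{-1/2}f].\tag{8}$$

### A.2 Counting Routings

Condition on $X^*$. Call its edges *red* and all other edges *blue*. A *segment* of type $(i,j)$ is a directed blue path from an inlier of $V_i$ to an inlier of $V_j$ whose interior vertices are outliers.

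The blue edges of a routing $X$ split uniquely into segments. Let $s(X)$ be their number. Since $X$ and $X^*$ have equally many edges,

$$2s(X)\le\|X-X^*\|_1\le2Ks(X).\tag{9}$$

We count in a slightly more general setting. Take the inliers and the red edges, and add any family of weighted arcs, called *links*. Each link goes from an inlier of some $V_i$ to an inlier of some $V_j$ with $j>i$. A *scheme* is a union of $n$ vertex-disjoint paths from $V_1$ to $V_K$ in this multigraph. A routing becomes a scheme when its segments are regarded as links.

**Lemma 6.** *Suppose the links joining any given inlier of $V_i$ to any given inlier of $V_j$ have total weight at most $h_{ij}/n$. Weight each scheme by the product of its link weights. Then the schemes with $s$ links have total weight at most*

$$(9n)^K\rho[h]^s\,e^{-s^2/(2Kn)}.$$

*Proof.* We may assume $s\le Kn$. Let a link of a scheme end at $v$. Let $u$ be the nearest earlier vertex on the track of $v$ that the scheme visits. It exists because all of $V_1$ is visited.

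The red edge leaving $u$ is not in the scheme, since its head is either $v$ or an unvisited vertex. So a link leaves $u$, and we call it the successor of the first link. Since $v$ is the next visited vertex after $u$ on its track, the successor map is injective, and hence a permutation.

Number the links in any of $s!$ ways. Record the successor permutation $\sigma$, the types $(i_t,j_t)$ and the end vertices. These satisfy $i_{\sigma(t)}<j_t$, and they determine every starting vertex. Once the links themselves are chosen, flow conservation along each track determines the red edges of the scheme.

The end vertices are distinct. If $s_j$ of them lie in $V_j$, the number of choices is at most

$$\prod_j n^{s_j}e^{-s_j(s_j-1)/(2n)}\le n^s e^{-s^2/(2Kn)+K/2}.$$

The total weight is therefore at most $e^{-s^2/(2Kn)+K/2}$ times

$$\frac1{s!}\sum_{\sigma}\ \prod_{\text{cycles }c\text{ of }\sigma}\operatorname{tr}G[h]^{|c|}=[z^s]\det(I-zG[h])^{-1},$$

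where the equality is the exponential formula. This coefficient is a sum of at most $\binom{s+K}{K}\le(2en)^K$ monomials of degree $s$ in the eigenvalues. Since $2e^{3/2}<9$, the lemma follows. ∎

## B Proof of Theorem 2

Let $q_e\ge0$ be a score that depends on $Y_e$ and on the level, and let $q(X)=\prod_{e\in X}q_e$.

**Lemma 7.** *Let $0<\eta<1$ and $\rho(\lambda)\le1+\eta$. Assume:*

*(i) The product $Q$ of the scores on a segment of type $(i,j)$ satisfies*
$$\mathbb E[Q^{1/2};Q\ge\eta^4]\le(1+\eta)\Big/\prod_{i\le k<j}\lambda_k.$$

*(ii) There are scores $\bar q_e\ge q_e$ with $\mathbb E_{\mu_k}\bar q^{-1/2}\le1+\eta$ and $\mathbb E_{\mu_k}\log(\bar q/q)\le\eta$.*

*Then*

$$\Gamma:=\max_X\Big[\log\frac{q(X)}{q(X^*)}+\frac{s(X)^2}{Kn}\Big]\quad\text{satisfies}\quad\mathbb E\Gamma\le\omega(\eta)n+O(\log n),$$

*where $\omega$ depends only on $K$ and $\omega(\eta)\to0$ as $\eta\to0$.*

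*Proof.* Take as links all segments, together with one artificial *jump* for each pair of inliers in different layers. For a scheme $S$ with edge-disjoint segments and $r$ jumps, put

$$W(S)=\Big(\frac\eta n\Big)^r\prod_{\text{segments of }S}Q^{1/2}\mathbf 1\{Q\ge\eta^4\}\prod_{e\text{ red},\ e\notin S}\bar q_e^{-1/2}.$$

Let $Z_s$ be the sum of $W(S)$ over such schemes with $s$ links, and let $Z=\sum_sZ_se^{s^2/(2Kn)}$.

The factors of $W(S)$ are independent, and the red factors contribute at most $(1+\eta)^{Kn}$ to its mean. Lemma 6 applies to the means of the other factors with $h_{ij}=(1+\eta)g_{ij}(\lambda)+\eta$. By (6), $g_{ij}\le2$. The spectral radius is uniformly continuous on bounded sets, so $\rho[h]\le1+\omega_1(\eta)$ with $\omega_1(\eta)\to0$. Hence

$$\log\mathbb EZ\le Kn(\eta+\omega_1(\eta))+O(\log n).\tag{10}$$

Given a routing $X$, replace each segment with $Q<\eta^4$ by the jump with the same ends. Call the resulting scheme $S$, and let $r_{ij}$ count its jumps of type $(i,j)$. With $\Xi=\sum_{e\in X^*}\log(\bar q_e/q_e)$,

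$$\big(q(X)/q(X^*)\big)^{1/2}\le W(S)\,e^{\Xi/2}\prod_{i<j}(\eta n)^{r_{ij}}.$$

Permuting the end vertices of jumps of the same type gives $\prod r_{ij}!$ distinct schemes with the same weight and the same number of links. So $W(S)\le Z_{s(X)}/\prod r_{ij}!$. Using $x^r/r!\le e^x$, we get

$$\Gamma\le2\log Z+K^2\eta n+\Xi.$$

Now use Jensen's inequality, (10) and $\mathbb E\Xi\le K\eta n$. ∎

We verify the hypotheses for each fixed $\eta$ and all large $n$.

**Costs (a).** Take $\lambda=\Lambda(T_n)$ and $q_e=e^{-C_e}$. A segment containing an edge with $w_e<T^{-2}$ has $Q\le T^{-2K}<\eta^4$. Also, (8) and (2) give $\mathbb E_{\nu_k}[w^{1/2};w\ge T^{-2}]\le1/\lambda_k$. These two facts prove (i).

Take $\bar q=\max(q,T^{-2})$. By (2), $\mathbb E_{\mu_k}\bar q^{-1/2}\le1+1/T$ and $\mu_k(w<T^{-2})\le1/T$. Thus $\mathbb E_{\mu_k}\log(\bar q/q)\le4K(\log T)/T$, which proves (ii).

**Costs (b).** Take $q=w=\ell/\lambda_k$. This changes the transport cost by a constant. By (7), for each fixed $T$,

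$$\mathbb E_{\mu_k}\min(w^{-1/2},T)\le1+o(1),\qquad \mu_k(w<T^{-2})\le2/T.$$

By (8), the left side of (i) equals $\mathbb E_\mu[Q^{-1/2};Q\ge\eta^4]/\prod\lambda_k$, where all the observations now have their planted laws. Split according to whether some factor of $Q$ is below $T^{-2}$. The numerator is then at most $1+o(1)+2K/(\eta^2T)$. So (i) holds for a large fixed $T$.

For (ii), take $\bar q=\max(w,T^{-2})$ and use uniform integrability, enlarging $T$ if necessary.

**Conclusion.** In both cases $\mathbb E\Gamma=o(n)$. Each entropy term in (1) varies by at most $2n\log N$ on the feasible set. Therefore

$$\langle C,\hat{\mathbf P}-X^*\rangle\le2(\varepsilon+\tau)Kn\log N=o(n).$$

By integrality of network flows, $\hat{\mathbf P}$ is a convex combination of routings. Each of them satisfies $s(X)^2/(Kn)\le\Gamma+\langle C,X-X^*\rangle$. Averaging, and using (9) and Cauchy–Schwarz,

$$\mathbb E\|\hat{\mathbf P}-X^*\|_1\le2K\sqrt{Kn\,(\mathbb E\Gamma+o(n))}=o(n).\qquad∎$$

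## C Proof of the Lower Bounds in Theorems 1 and 3

Work along a subsequence on which $\rho(\Lambda(T))\ge1+c$. All constants below are independent of $n$.

Choose $\theta$ such that $\lambda=\theta\Lambda(T)$ has $\rho(\lambda)=1$. By (6), $\theta\ge\theta_0:=(1+c)^{1/K}$, and all $g_{ij}=g_{ij}(\lambda)$ are at most $1$. Put $w=\ell/\lambda_k$ and $T'=\sqrt{\theta_0}\,T$. By (7),

$$\mathbb E_{\mu_k}\min(w^{-1/2},T')\ge\sqrt{\theta_0}.$$

Fix $\beta\in(1,\sqrt{\theta_0})$. For Theorem 3, also require $\beta^2<1+\sqrt{c_0}$.

### C.1 Reduction to Finitely Many Labels

Fix $\zeta\in(0,1/2)$ with $(1-\zeta)(\sqrt{\theta_0}-\zeta)\ge\beta$. For each edge put

$$r=I\,\xi\,\zeta\big\lfloor\min(w^{-1/2},T')/\zeta\big\rfloor.$$

Here $\xi$ is uniform on $\{1,1-\zeta\}$ and $I$ is Bernoulli, and both are independent of everything else. Choose the mean of $I$ at level $k$ so that $\mathbb E_{\mu_k}r=\beta$. Then $r^{-2}\ge w$, and $r^{-2}\in\mathcal W\cup\{\infty\}$ for a fixed finite set $\mathcal W\subset(0,\infty)$.

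Give a red edge the label $L=r^{-2}$. Give a blue edge the label $r^{-2}$ with probability $wr^2$, and the label $0$ otherwise. Call an edge *open* if its label is in $\mathcal W$.

For $v\in\mathcal W$, the joint law of $(Y,L)$ on $\{L=v\}$ for a blue edge is $1/(\lambda_kv)$ times that for a red edge. The label $0$ occurs only on blue edges, and $\infty$ only on red edges. Hence $Y$ can be simulated from $L$ without knowing $X^*$, and it suffices to treat estimators based on $L$.

Let $p_k$ be the law of a red label. A blue edge has label $v\in\mathcal W$ with probability $p_k(v)/(\lambda_kv)$. Consequently

$$\mathbb E_{\rm red}L^{-1/2}=\beta,\qquad\mathbb E_{\rm blue}L^{1/2}=\beta/\lambda_k,\qquad\Pr_{\rm blue}(\text{open})\le A/\lambda_k\tag{11}$$

for a constant $A\ge1$.

Define a probability on $\mathcal W$ by $\tilde p_k(v)=p_k(v)v^{-1/2}/\beta$. Tilting by $r$ keeps $\xi$ independent of the other factors and gives each of its values probability at least $1/3$. So the variance of $\log L$ under $\tilde p_k$ is bounded below by a positive constant. This is the purpose of $\xi$.

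The posterior probability of a routing $X$ given $L$ is $\Phi(X)/Z$, where

$$\Phi(X)=\prod_{e\in X\setminus X^*}L_e\prod_{e\in X^*\setminus X}L_e^{-1},\qquad Z=\sum_X\Phi(X).$$

We show that routings near $X^*$ have small total weight, and then that $Z$ is exponentially large.

### C.2 Routings Near the Truth

For Theorem 1, call every segment *counted*. For Theorem 3, call a segment counted if it contains an outlier. Let $s'(X)$ be the number of counted segments of $X$.

By (11), $\mathbb E\Phi(X)^{1/2}$ is the product of $\beta^2/\lambda_k$ over the blue edges of $X$. Put $h_{ij}=\beta^{2(j-i)}g_{ij}$, multiplied by $z$ if the type $(i,j)$ is counted. There is a constant $z\in(0,1)$ with $\rho[h]\le1$:

- For Theorem 1, take $z=\beta^{-2K}$.
- For Theorem 3, all $\lambda_k$ equal $\Lambda_*$. The principal submatrix of $G[g]$ on $\{k-1,k\}$ dominates the three-layer matrix with $m_k$ outliers. So Proposition 4(a) gives $\Lambda_*\ge(1+\sqrt{c_0})n$. At $z=0$ the matrix $G[h]$ is triangular, with diagonal entries at most $\beta^2/(1+\sqrt{c_0})<1$. Uniform continuity gives a suitable $z>0$.

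Lemma 6 now gives $\mathbb E\sum_Xz^{s'(X)}\Phi(X)^{1/2}\le n^{O(1)}$. Apply Markov's inequality and $\sum\Phi\le(\sum\Phi^{1/2})^2$. For any $\delta>0$, with probability $1-o(1)$,

$$\sum_{X:\,s'(X)\le\delta n}\Phi(X)\le z^{-2\delta n}n^{O(1)}.\tag{12}$$

### C.3 Short Improving Chains

A *unit* is a track or an outlier. We maintain a set of *fresh* units, such that no edge whose tail lies in a fresh unit has been inspected. Initially all tracks are fresh, as are the outliers in layers with $m_k\ge\sqrt n$. The tracks form one *class*, and the outliers of each such layer form another.

Inspections are adaptive, so uninspected labels remain independent with their original laws. Probabilities here and in C.4 are conditional on earlier inspections.

Let $R$ be a large even constant. Since $G=G[g]$ has real spectrum and spectral radius $1$, we have $\operatorname{tr}G^R\ge1$. Choose $i_0$ with $(G^R)_{i_0i_0}\ge1/K$. Let $u\in V_{i_0}$ lie on a track that is not fresh, and suppose no blue edge leaving $u$ has been inspected.

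A *move* follows a segment to a track and then goes backward along at least one red edge of that track. A *chain* from $u$ consists of $R$ successive moves and ends in $V_{i_0}$. We require the tracks it enters and the outliers it visits to be fresh and distinct. Its *gain* is

$$\sum_{\rm blue}\log L_e-\sum_{\rm red}\log L_e.$$

A chain is *good* if all its edges are open and its gain is at least $1$.

Choose a constant $\gamma\in(0,1/2)$ with $(1-2\gamma)^{KR}\ge1/2$.

**Claim 1.** *If $R$ is large enough and at least a fraction $1-\gamma$ of each class is fresh, then for large $n$ the expected number of good chains from $u$ is at least $8$.*

*Proof.* A chain returns to its starting layer. So it has the same number $t_k$ of blue and red edges at each level $k$, and $t=\sum t_k$ lies in $[R,KR]$. The probability of a given assignment of labels $v_e\in\mathcal W$ to its edges is

$$\beta^{2t}\,e^{-\text{gain}/2}\prod_k\lambda_k^{-t_k}\prod_e\tilde p_{k(e)}(v_e),$$

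where $k(e)$ is the level of $e$.

Under the product of the $\tilde p_k$, the gain has mean zero. It is a sum of $2t$ independent, uniformly bounded terms whose variances are bounded below. By the Berry–Esseen theorem, it lies in $[1,R^{2/3}]$ with probability at least $1/3$ once $R$ is large. The chain is therefore good with probability at least

$$\tfrac13\beta^{2R}e^{-R^{2/3}}\prod_k\lambda_k^{-t_k}.$$

If $i<k<j$ and $m_k<\sqrt n$, then $g_{ij}=g_{ik}g_{kj}m_k/n\le n^{-1/2}$. Omitting these segment types changes $G^R$ by $o(1)$. For the remaining types, each of the at most $KR$ choices of a unit can be made from at least a fraction $1-2\gamma$ of its class. Hence

$$\sum_{\text{chains}}\prod_k\lambda_k^{-t_k}\ge\tfrac12\big((G^R)_{i_0i_0}-o(1)\big)\ge\frac1{3K}.$$

Since $\beta>1$, the claim follows. ∎

### C.4 Probing a Vertex

A *hop* is a directed path of open blue edges whose interior vertices are fresh outliers and whose last vertex lies in a fresh unit. A *route* is a sequence of at most $R$ hops with no repeated edge, in which every hop except the last ends on the track where the next one starts.

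Let $x\in V_i$ be $u$ or a vertex of a fresh unit, and let $y\in V_j$ with $j>i$. By (11), the expected number of hops from $x$ to $y$ is at most $A^Kg_{ij}/n\le A^K/n$. Each junction between two hops has at most $K^2n$ choices. So for a constant $C_1$ and any vertex $y$,

$$\mathbb E\,\#\{\text{routes from }x\text{ to }y\}\le C_1/n.\tag{13}$$

After conditioning on the labels of a fixed set of edges, (13) still holds for routes that avoid this set.

To *probe* $u$, find by breadth-first search all units reached by routes from $u$. The *depth* of a reached track is the least number of hops needed to reach it. We inspect the following edges:

- the blue edges leaving $u$, the reached outliers, and the tracks of depth less than $R$;
- the red edges of all reached tracks.

All reached units then cease to be fresh.

A *child* of $u$ is the endpoint of a good chain whose last track has depth exactly $R$. The probe determines the children, and no blue edge leaving a child has been inspected. If there are more than $D$ children, we keep only $D$ of them.

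**Claim 2.** *For a large constant $D$, under the hypothesis of Claim 1, the expected number of children kept is at least $4$.*

*Proof.* Fix a chain $\chi$ and condition on labels that make it good. Let $U$ consist of $u$ and the vertices of the units entered by $\chi$, so $|U|=O(1)$. Call $\chi$ *isolated* if there is no route from $U$ to $U$ that avoids its edges. By (13), this holds with probability $1-O(1/n)$.

Suppose $\chi$ is isolated, and consider a route from $u$ to its last track. A maximal stretch of edges outside $\chi$ would be a route from $U$ to $U$, so there is no such stretch. The route therefore consists of the $R$ segments of $\chi$. Thus the last track has depth $R$, and no other good chain ends on it. In particular, distinct isolated good chains give distinct children.

Every reached track outside $\chi$ is the end of a route from $U$ that avoids the edges of $\chi$. By (13), the conditional mean number of reached tracks is $O(1)$. For large $D$, this number exceeds $D$ with conditional probability at most $1/4$. When it does not, all children are kept.

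Summing over $\chi$, the expected number kept is at least $8(3/4-o(1))\ge4$. ∎

### C.5 A Long Improving Path

Run a depth-first search with a stack for $t_0=\lfloor\gamma'n\rfloor$ steps. Each step does the following.

1. If the stack is empty, take a fresh track, declare it not fresh, and push its vertex in $V_{i_0}$.
2. Pop the top vertex, probe it, and push the children that are kept.

By (13), each step removes an expected fraction $O(1/n)$ of each class. For a small constant $\gamma'$, Markov's inequality shows that the hypothesis of Claim 1 holds throughout with probability at least $0.9$.

While that hypothesis holds, the number of children kept in a step lies in $[0,D]$ and has conditional mean at least $4$. By the Azuma–Hoeffding inequality, with probability at least $0.8$ the search pushes at least $3t_0$ children. The final stack then has at least $2t_0$ vertices.

Every vertex on the stack is a child of the last probed vertex or of one of its ancestors. Hence there is a line of descent $u_0,u_1,\dots,u_h$ with $h\ge t_0/D$. Consecutive vertices are joined by good chains, and these chains enter disjoint sets of units.

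Let $(u_1,v_1)$ be the red edge leaving $u_1$. It is open, since it is the last edge of the first chain. Put $f=(u_h,v_1)$, a blue edge at level $i_0$. Modify $X^*$ by adding the blue edges and deleting the red edges of chains $2,\dots,h$. Then delete $(u_1,v_1)$ and add $f$. The result is a routing $X'$, and

$$\prod_{e\in X'\setminus X^*,\ e\ne f}L_e\prod_{e\in X^*\setminus X'}L_e^{-1}\ \ge\ \frac{e^{h-1}}{\max\mathcal W}\ \ge\ e^{2c_1n}\tag{14}$$

for a constant $c_1>0$.

### C.6 Closing the Path

The edge $f$ may have label $0$, so (14) does not directly bound $Z$.

Let $\mathbb P$ be the marginal law of the labels. Let $\mathbb P'$ be their law when one uniformly chosen planted edge at level $i_0$ is labeled as if it were blue. In $\mathbb P'(L)$, keep only the term in which $X'$ is planted and $f$ is the chosen edge. Divide both $\mathbb P'(L)$ and $\mathbb P(L)$ by the likelihood of $X^*$. All factors $\lambda_k$ cancel except one, and (14) gives

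$$\frac{\mathbb P'(L)}{\mathbb P(L)}\ge\frac{e^{2c_1n}}{n\lambda_{i_0}Z}.$$

The left side has mean at most $1$ under $\mathbb P$. So it exceeds $n$ with probability at most $1/n$.

Since $(G^R)_{i_0i_0}\ge1/K$, some $g_{i_0j}$ is bounded below by a constant. Also $\lambda_k\ge n$ for all $k$, because $g_{k,k+1}\le1$. Thus $\lambda_{i_0}=O(N^K)=e^{o(n)}$. It follows that $Z\ge e^{c_1n}$ with probability at least $3/4$.

Choose $\delta>0$ with $z^{-2\delta}<e^{c_1}$. By (12), a posterior sample $\tilde X$ has $s'(\tilde X)>\delta n$ with probability at least $1/2$.

Given the labels, $\tilde X$ and $X^*$ have the same law. So every estimator satisfies

$$2\,\mathbb E\|\hat X-X^*\|_1\ge\mathbb E\|\tilde X-X^*\|_1\ge\delta n.$$

This proves the lower bound in Theorem 1.

For Theorem 3, $\tilde X$ visits at least $s'(\tilde X)$ outliers, so the same inequality applies to the intermediate distributions. Sufficiency in Theorem 3 follows from Theorem 2. ∎

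## D Proof of Proposition 4

**(a)** Put $x_k=n/\lambda_k$ and $y=nm/(\lambda_1\lambda_2)$. Then

$$G=\begin{pmatrix}x_1+y&y\\x_2&x_2\end{pmatrix},\qquad\det(I-G)=(1-x_1)(1-x_2)-y.$$

A nonnegative $2\times2$ matrix has spectral radius at most $1$ exactly when its diagonal entries are at most $1$ and $\det(I-G)\ge0$. Here this is equivalent to $x_1,x_2\le1$ and $y\le(1-x_1)(1-x_2)$, which is the stated condition.

**(b)** The uncapacitated polytope is again integral. Its integer points are $0/1$ vectors, because every edge meets $V_1$ or $V_3$.

Given such a point, pair incoming with outgoing blue edges at each middle vertex, as far as possible. Regard each pair as a segment of type $(1,3)$. Its middle vertex now has $n+m$ possible values.

By flow conservation, an unpaired blue edge occurs only at an inlier with exactly one of its two red edges present, and it replaces the missing one. Regard it as a segment of type $(1,2)$ or $(2,3)$.

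This gives a scheme with edge-disjoint segments, and (9) holds. Appendix B uses no other property of a routing, so it applies with $n+m$ in place of $m$. That replacement multiplies $\rho$ by a factor between $1$ and $1+n/m$.

**(c)** Suppose $\ell/m\to\infty$ in probability. Choose $t$ with $t/m\to\infty$ and $\mu_1(\ell>t)\to1$. Since $\nu_1(\ell>t)\le1/t$, the largest entry of a given row is the planted one with probability $1-o(1)$.

Otherwise, along a subsequence, $p=\mu_1(\ell\le Am)$ is bounded below for some constant $A$. Fix a query and reveal the partners of all the others. Then $m+1$ candidates remain, with posterior probabilities proportional to $\ell$.

Let $S$ be the sum of $\ell\,\mathbf 1\{\ell\le Am\}$ over the $m$ false candidates. Then $\mathbb ES=mp$ and $\mathbb ES^2\le m^2p(p+A)$. By the Paley–Zygmund inequality, $S\ge mp/2$ with probability at least $p/(4(p+A))$.

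Independently, the true candidate has $\ell\le Am$ with probability $p$. On both events, a posterior sample is wrong with probability at least $p/(p+2A)$. As in C.6, every estimator therefore has expected error bounded below in each row. ∎

## E Proof of Theorem 5

**The spectral radius.** Let all coordinates of the argument of $\rho$ equal $\lambda'>m$, and put $x=n/\lambda'$ and $y=m/\lambda'$. Conjugating by a diagonal matrix turns $G$ into the symmetric matrix with entries

$$x\,y^{|i-i'|/2}\,\frac{1-y^{K-\max(i,i')}}{1-y}.$$

Its row sums are at most $x/(1-\sqrt y)^2$. Its Rayleigh quotient at the constant vector tends to this value as $K\to\infty$. Hence

$$\rho\le\frac{n}{(\sqrt{\lambda'}-\sqrt m)^2}\ \text{ for all }K,\quad\text{with equality in the limit }K\to\infty.\tag{15}$$

**Necessity.** Suppose the condition fails. Then for some $T$, along a subsequence, $\Lambda(T)\le\theta n$ with a constant $\theta\in(\alpha,(1+\sqrt\alpha)^2)$. By (15) and continuity, there are constants $K_0$ and $c>0$ such that the $K_0$-layer model has $\rho(\Lambda(T))\ge1+c$ for large $n$ in the subsequence.

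Reveal the inlier sets of layers $1,K_0,2K_0-1,\dots$. Conditionally on these sets, the model contains $\lfloor(K-1)/(K_0-1)\rfloor$ independent copies of the $K_0$-layer model, and the remaining observations carry no information about them. By Theorem 1, each copy contributes error $\Omega(n)$.

**Sufficiency.** Put $w=\ell/\lambda$. By (7), if $T=T_n\to\infty$ slowly enough, then $\mathbb E_\mu\min(w^{-1/2},T)\le1+o(1)$. Let $q=\max(w,T^{-2})$ and $\eta=T^{-1/2}$.

Add an artificial parallel copy of every edge. For a routing $S$ of this multigraph, let $t(S)$ be its number of non-red edges. Let $W(S)$ be the product of the following factors:

- $w_e^{1/2}\mathbf 1\{w_e\ge T^{-2}\}$ for each ordinary blue edge of $S$;
- $\eta/n$ for each artificial edge of $S$;
- $q_e^{-1/2}$ for each red edge that $S$ omits.

For a small fixed $\zeta>0$, put $Z=\sum_SW(S)(1+\zeta)^{t(S)}$.

By (8), the non-red edges joining a given pair have total mean weight at most $(1+o(1))/\lambda$. The red factors contribute at most $e^{o(Kn)}$ to the mean of $W(S)$. So Lemma 6 applies with $h=g(\lambda')$, where $\lambda'=\lambda/(1+2\zeta)$. By (15), $\rho[h]\le1+A\zeta$ with $A$ depending only on $\alpha$. Thus

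$$\log\mathbb EZ\le\max_s\Big(A\zeta s-\frac{s^2}{2Kn}\Big)+o(Kn)\le\tfrac12A^2\zeta^2Kn+o(Kn).$$

Given a routing $X$, replace each blue edge with $w_e<T^{-2}$ by its artificial copy. Call the result $S$, and let $r_k$ be the number of replaced edges at level $k$. Then

$$\big(q(X)/q(X^*)\big)^{1/2}=W(S)\prod_k(\eta n)^{r_k},\qquad 2t(S)=\|X-X^*\|_1.$$

Permuting the heads of the artificial edges within each level gives $\prod r_k!$ terms of $Z$ with the same value. Therefore

$$\log(1+\zeta)\,\|X-X^*\|_1\le2\log Z+2K\eta n+\langle C,X-X^*\rangle.$$

Write $\hat{\mathbf P}$ as a convex combination of routings. As in Appendix B, $\langle C,\hat{\mathbf P}-X^*\rangle\le o(Kn)$. Averaging and applying Jensen's inequality gives

$$\limsup_{n\to\infty}\frac{\mathbb E\|\hat{\mathbf P}-X^*\|_1}{Kn}\le\frac{A^2\zeta^2}{\log(1+\zeta)}.$$

Letting $\zeta\to0$ completes the proof. ∎
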